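# A Short Proof of the Uniform Embedding Theorem for Locality-Sensitive Binary Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the binary codes obtained by thresholding random Fourier features at random levels. Raginsky and Lazebnik showed that their normalized Hamming distances stay within $\delta$ of a function of the kernel on an entire compact set, using a number of bits proportional to $1/\delta^2$ and to the intrinsic dimension of the set. We give an elementary proof of the full theorem, with an explicit constant and a weaker moment assumption. Symmetrization and entropy integrals are replaced by one covering step and the Cauchy–Schwarz inequality.

## 1 Introduction

A binary code for similarity search should work for queries that are unknown when the code is drawn, so one wants guarantees for all points of a domain at once. The main theorem of Raginsky and Lazebnik [5, Theorem 2.6] gives such a guarantee for codes built from the random Fourier features of Rahimi and Recht [6]. Its delicate feature is the exact rate $1/\delta^2$. A union bound over a fine net gives uniform estimates for smooth features [6], and Schellekens and Jacques [7] obtain estimates of this kind for discontinuous periodic features. However, the mesh of the net must shrink with $\delta$, which costs a factor of $\log(1/\delta)$. The argument in [5] avoids this factor through symmetrization and Dudley's entropy integral. The other route we know is a maximal inequality for entropy with bracketing [2, 4, 9]. In both cases, the main work is done by a general theorem that is itself proved by chaining.

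In this paper, we prove the theorem directly. The variance of the code's error across a set is at most proportional to the diameter of that set. The natural bound on an exponential moment of the error is therefore unchanged if we divide the diameter by four and double the exponent. Covering the set does the first, and the Cauchy–Schwarz inequality does the second. It follows that the best constant $B$ in the bound satisfies $B\le\max\{1,M\sqrt{2B}\}$, where $M$ is the size of the cover, and so $B\le 2M^2$. The only concentration result we quote is McDiarmid's inequality, which turns an expectation bound into a probability bound at the very end, as it does in [5].

## 2 Uniform bounds for binary codes

Let $K$ be a real, continuous, positive definite, shift-invariant kernel on $\mathbb R^D$ with $K(\boldsymbol 0)=1$. Its spectral measure $P_K$ is the probability measure, given by Bochner's theorem, whose Fourier transform is $K$. In particular, $K(\boldsymbol s)=\mathbb E_{\boldsymbol\omega\sim P_K}\cos(\boldsymbol\omega\cdot\boldsymbol s)$. We assume that

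$$L\triangleq\mathbb E_{\boldsymbol\omega\sim P_K}\|\boldsymbol\omega\|<\infty .$$

**The code and its mean.** Take independent $t\sim\mathrm{Unif}[-1,1]$, $\boldsymbol\omega\sim P_K$ and $b\sim\mathrm{Unif}[0,2\pi]$, and set

$$F(\boldsymbol x)\triangleq 1_{\{\cos(\boldsymbol\omega\cdot\boldsymbol x+b)+t\ge0\}},\qquad f(\boldsymbol x,\boldsymbol y)\triangleq 1_{\{F(\boldsymbol x)\ne F(\boldsymbol y)\}}.$$

The code $F^n=(F_1,\dots,F_n)$ consists of $n$ independent copies of $F$. If $f_1,\dots,f_n$ are the corresponding copies of $f$, the Hamming distance is $d_H(F^n(\boldsymbol x),F^n(\boldsymbol y))=\sum_i f_i(\boldsymbol x,\boldsymbol y)$. For completeness, we first reproduce the calculation of the mean from [5].

**Lemma 2.1** *For all $\boldsymbol x,\boldsymbol y\in\mathbb R^D$,*

$$\mathbb E f(\boldsymbol x,\boldsymbol y)=h_K(\boldsymbol x-\boldsymbol y)\triangleq\frac8{\pi^2}\sum_{m=1}^\infty\frac{1-K(m\boldsymbol x-m\boldsymbol y)}{4m^2-1}.$$

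**Proof:** The two bits differ when $-t$ falls between the two cosines. Given $\boldsymbol\omega$ and $b$, this has probability

$$\tfrac12\big|\cos(\boldsymbol\omega\cdot\boldsymbol x+b)-\cos(\boldsymbol\omega\cdot\boldsymbol y+b)\big|=\Big|\sin\Big(\tfrac{\boldsymbol\omega\cdot(\boldsymbol x+\boldsymbol y)}2+b\Big)\Big|\,\Big|\sin\tfrac{\boldsymbol\omega\cdot(\boldsymbol x-\boldsymbol y)}2\Big|.$$

The first factor on the right averages to $2/\pi$ over $b$. Expand the second using the uniformly convergent Fourier series $|\sin(\tau/2)|=\frac4\pi\sum_{m\ge1}\frac{1-\cos m\tau}{4m^2-1}$, and average over $\boldsymbol\omega$. $\blacksquare$

**Fluctuations on a set.** Fix $n$ and a nonempty compact set $\mathcal X\subset\mathbb R^D$. We write $z=(\boldsymbol x,\boldsymbol y)$ for points of $\mathcal X^2$, which we equip with the metric $\max\{\|\boldsymbol x-\boldsymbol x'\|,\|\boldsymbol y-\boldsymbol y'\|\}$. The error of the code at $z$ is

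$$Z(z)\triangleq\sum_{i=1}^n\big(f_i(z)-\mathbb Ef(z)\big).$$

For a compact set $S\subset\mathcal X^2$ with a base point $z_0\in S$, define<sup>1</sup>

$$W=W(S,z_0)\triangleq\sup_{z\in S}|Z(z)-Z(z_0)|,\qquad v=v(S)\triangleq nL\operatorname{diam}S .$$

We will twice use the inequality $e^u\le1+u+u^2$, valid for $|u|\le1$.

**Lemma 2.2** *The number $N$ of indices $i$ for which $f_i$ is nonconstant on $S$ is binomial with mean at most $v$. Moreover, for all $z\in S$ and $0\le s\le 1$,*

$$W\le N+v, \tag{1}$$

$$\mathbb E\,e^{s|Z(z)-Z(z_0)|}\le2e^{vs^2}. \tag{2}$$

**Proof:** Condition on $\boldsymbol\omega$ and $b$. As $(\boldsymbol x,\boldsymbol y)$ ranges over $S$, the value $\cos(\boldsymbol\omega\cdot\boldsymbol x+b)$ stays in an interval of length at most $\|\boldsymbol\omega\|\operatorname{diam}S$. The bit $F(\boldsymbol x)$ is constant unless $-t$ lands in this interval, which has probability at most $\frac12\|\boldsymbol\omega\|\operatorname{diam}S$. The same holds for $F(\boldsymbol y)$. Averaging, we see that $f$ is nonconstant on $S$ with probability at most $L\operatorname{diam}S=v/n$. This proves the first claim.

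For (1), note that $\sum_i|f_i(z)-f_i(z_0)|\le N$ for every $z\in S$, so $W\le N+\mathbb EN$.

For (2), let $g=\pm(f(z)-f(z_0))$. Then $|g|\le1$ and $\mathbb Eg^2\le v/n$, so

$$\mathbb Ee^{sg}\le1+s\,\mathbb Eg+s^2v/n\le e^{s\mathbb Eg+s^2v/n}.$$

By independence, $\mathbb Ee^{\pm s(Z(z)-Z(z_0))}\le e^{vs^2}$. Adding the two bounds gives (2). $\blacksquare$

**From one point to the whole set.** We now show that $W$ obeys a bound of the same form as (2), with a prefactor that depends only on the dimension of $\mathcal X$. The notion of dimension is the one used in [5].<sup>2</sup>

**Definition 2.3** *The* Assouad dimension *$d=d_{\mathcal X}$ is the least integer for which the part of $\mathcal X$ inside any ball of radius $r$ can always be covered by $2^d$ balls of radius $r/2$.*

Each coordinate projection of $S$ lies in a ball of radius $\operatorname{diam}S$, so it is covered by $2^{3d}$ balls of radius $\frac18\operatorname{diam}S$. Intersecting $S$ with products of these balls, we obtain nonempty compact sets $S_j$ such that

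$$S=S_1\cup\dots\cup S_M,\qquad M\le2^{6d},\qquad v(S_j)\le v(S)/4. \tag{3}$$

**Lemma 2.4** *For every compact $S\subset\mathcal X^2$, every $z_0\in S$ and every $0<\lambda\le1$,*

$$\mathbb E\,e^{\lambda W}\le2^{12d+1}\,e^{5v\lambda^2}.$$

**Proof:** Let $B$ be the least constant such that $\mathbb Ee^{\lambda W}\le Be^{5v\lambda^2}$ for all such $S$, $z_0$ and $\lambda$. It is finite because $W\le2n$. Now fix $S$, $z_0$ and $\lambda$.

If $\lambda>1/2$, then (1) and the binomial bound $\mathbb Ee^{\lambda N}\le e^{v(e^\lambda-1)}$ give

$$\mathbb Ee^{\lambda W}\le e^{v(e^\lambda-1+\lambda)}\le e^{v(2\lambda+\lambda^2)}\le e^{5v\lambda^2}.$$

If $\lambda\le1/2$, take the cover (3), choose $z_j\in S_j$, and put $W_j=W(S_j,z_j)$. Then $W\le\max_j\{|Z(z_j)-Z(z_0)|+W_j\}$. Exponentiating, bounding the maximum by a sum, and applying the Cauchy–Schwarz inequality, we get

$$\mathbb Ee^{\lambda W}\le\sum_{j}\Big(\mathbb Ee^{2\lambda|Z(z_j)-Z(z_0)|}\Big)^{1/2}\Big(\mathbb Ee^{2\lambda W_j}\Big)^{1/2}. \tag{4}$$

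Since $2\lambda\le1$, we can bound the first factor by (2) and the second by the definition of $B$:

$$\mathbb Ee^{\lambda W}\le2^{6d}\Big(2e^{4v\lambda^2}\Big)^{1/2}\Big(Be^{5(v/4)(2\lambda)^2}\Big)^{1/2}\le2^{6d}\sqrt{2B}\;e^{5v\lambda^2}.$$

The two cases show that $B\le\max\{1,2^{6d}\sqrt{2B}\}$. Hence $B\le2^{12d+1}$. $\blacksquare$

**Analysis of the embedding.** We use McDiarmid's inequality [3] in the following form. If a function $W$ of $n$ independent variables changes by at most $1$ when any one of them is changed, then $\mathbb P\{W>\mathbb EW+u\}\le e^{-2u^2/n}$ for all $u>0$.

**Theorem 2.5** *Let $\epsilon,\delta>0$ and*

$$n\ge\max\left\{\frac{900\,L\,d_{\mathcal X}\operatorname{diam}\mathcal X}{\delta^2},\ \frac2{\delta^2}\log\frac1\epsilon\right\}. \tag{5}$$

*Then, with probability at least $1-\epsilon$,*

$$\left|\frac1n d_H(F^n(\boldsymbol x),F^n(\boldsymbol y))-h_K(\boldsymbol x-\boldsymbol y)\right|\le\delta\qquad\text{for all }\boldsymbol x,\boldsymbol y\in\mathcal X. \tag{6}$$

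**Proof:** We may assume $d\ge1$, since otherwise $\mathcal X$ is a single point. Take $S=\mathcal X^2$ and $z_0=(\boldsymbol x_0,\boldsymbol x_0)$ for some $\boldsymbol x_0\in\mathcal X$. Then $Z(z_0)=0$, so $W=\sup_z|Z(z)|$. By Lemma 2.1, (6) is the event $W\le n\delta$.

Since $2^{12d+1}\le e^{10d}$, Lemma 2.4 and Jensen's inequality give

$$\mathbb EW\le10d/\lambda+5v\lambda,\qquad 0<\lambda\le1.$$

If $v\ge d$, we take $\lambda=\sqrt{d/v}$. If $v<d$, we instead use (1) to get $\mathbb EW\le2v\le2\sqrt{dv}$. In either case,

$$\mathbb EW\le15\sqrt{dv}=15\sqrt{nLd\operatorname{diam}\mathcal X}\le n\delta/2 .$$

Changing one triple $(t_i,\boldsymbol\omega_i,b_i)$ changes each $Z(z)$, and hence $W$, by at most $1$. McDiarmid's inequality with $u=n\delta/2$ now gives $\mathbb P\{W>n\delta\}\le e^{-n\delta^2/2}\le\epsilon$. $\blacksquare$

Theorem 2.6 of [5] has the same conclusion. Its hypothesis is (5) with an unspecified universal constant $C$ in place of $900$, with $L_K=(\mathbb E\|\boldsymbol\omega\|^2)^{1/2}\ge L$ in place of $L$, and with $\log(2/\epsilon)$ in place of $\log(1/\epsilon)$. It therefore follows in full, with $C=900$. For instance, the Gaussian kernel $e^{-\gamma\|\boldsymbol s\|^2/2}$ has $L\le\sqrt{D\gamma}$.

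## 3 Comparative Evaluation

In this section, we compare the argument with earlier ones and identify what it borrows. The proof in [5] symmetrizes the process, invokes Dudley's theorem, transfers covering numbers from $\mathcal X$ to a class of sets, and estimates an entropy integral. Lemmas 2.2 and 2.4 replace all four steps, including the proofs of the theorems that those steps quote.

They also bypass a step that needs further justification. Inequality (9) of [5] bounds a Rademacher average using covering numbers in $L^2(\mu)$, where $\mu$ is the law of $(t,\boldsymbol\omega,b)$. Dudley's theorem, applied conditionally on the sample, involves the empirical measure instead. The version with $\mu$ fails for general classes. For example, the finite subsets of $[0,1]$ have all covering numbers equal to $1$ under Lebesgue measure, yet their Rademacher average is at least $1/2$.

The standard remedy is entropy with bracketing, developed by Dudley [1] and Ossiander [4]. The estimate on $N$ in Lemma 2.2 supplies the brackets. One can then apply a maximal inequality such as that of Massart and Nédélec [2, Appendix] for classes of sets, or that of van de Geer and Lederer [9], who simplify chaining by carrying it out along a tree. This is the simplest complete route we know from earlier work. Written out, it needs brackets at a sequence of scales, a telescoping decomposition, a Bernstein-type maximal inequality at each scale, a choice of final scale, and an estimate of the resulting sum. Lemma 2.4 needs one cover, whose size does not depend on $n$ or $\delta$, and one inequality for the number $B$.

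The ingredients of that lemma have familiar sources. Inequality (1) is a bracketing estimate. Bounding a maximum through a sum of exponential moments is an argument attributed to Pisier (see [2]). Bounding a finite quantity in terms of itself is the device behind the net estimate for operator norms [10, Sec. 4.4] and behind induction on scales in harmonic analysis. Iterating (4) would produce a chain in the sense of Kolmogorov. Our contribution is the observation that the invariance of $v\lambda^2$ makes the iteration unnecessary, and that (1) handles exactly those $\lambda$ which are too large to be doubled.

The argument has one further benefit. For unquantized features, the number of features need only grow logarithmically with the diameter [8], and a second use of (4) gives the same for binary codes.

**Corollary 3.1** *If $a\triangleq L\operatorname{diam}\mathcal X\ge1$, then the first term in (5) may be replaced by $384\,d_{\mathcal X}\log(64a)/\delta^2$.*

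**Proof:** Here $d\ge1$, and we may assume $\delta\le1$. Applying Definition 2.3 a total of $\lceil\log_2(2a)\rceil$ times, we cover $\mathcal X^2$ by at most $(4a)^{2d}$ nonempty compact subsets $S_j$ with $v(S_j)\le n$. Inequality (2) remains true with $n$ in place of $v$, because $\mathbb Eg^2\le1$ in its proof. Thus, for $W=\sup_z|Z(z)|$ and $0<\lambda\le1/2$, inequality (4) for this cover and Lemma 2.4 give

$$\mathbb Ee^{\lambda W}\le(4a)^{2d}\big(2e^{4n\lambda^2}\big)^{1/2}\big(2^{12d+1}e^{20n\lambda^2}\big)^{1/2}\le(64a)^{2d}e^{12n\lambda^2}.$$

With $\lambda=\delta/48$, Jensen's inequality yields $\mathbb EW\le96\,d\log(64a)/\delta+n\delta/4\le n\delta/2$. McDiarmid's inequality finishes the proof as before. $\blacksquare$

## Footnotes

<sup>1</sup> The supremum is measurable. Since $h_K$ is continuous, the set of pairs (point of $S$, sample) for which $|Z(z)-Z(z_0)|>u$ is a finite union of intersections of an open set with a closed set. It is therefore $\sigma$-compact, and so is its projection $\{W>u\}$. The same reasoning applies to the event that $f$ is nonconstant on $S$.

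<sup>2</sup> Our balls are closed. The covering property for open balls implies the one for closed balls, by enlarging the radius slightly and passing to a limit of the centers. The results therefore hold under either convention.

## References

[1] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 6(6):899–929, 1978.

[2] P. Massart and É. Nédélec. Risk bounds for statistical learning. *Ann. Statist.*, 34(5):2326–2366, 2006.

[3] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[4] M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15(3):897–919, 1987.

[5] M. Raginsky and S. Lazebnik. Locality-sensitive binary codes from shift-invariant kernels. In *NIPS*, pages 1509–1517, 2009.

[6] A. Rahimi and B. Recht. Random features for large-scale kernel machines. In *NIPS*, 2007.

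[7] V. Schellekens and L. Jacques. Breaking the waves: asymmetric random periodic features for low-bitrate kernel machines. arXiv:2004.06560, 2020.

[8] B. K. Sriperumbudur and Z. Szabó. Optimal rates for random Fourier features. In *NIPS*, 2015.

[9] S. van de Geer and J. Lederer. The Bernstein–Orlicz norm and deviation inequalities. *Probab. Theory Related Fields*, 157:225–250, 2013.

[10] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
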